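# When Does Selecting γ Help? Whole-Run Optimality of Finite-Rollout Surrogate Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The RL2ML family trains from $N$ rollouts per prompt with a truncated weight $p^{-\gamma}$, and selects $\gamma$ by the gain of a single update of fixed length. This paper determines, up to constant factors, what selecting $\gamma$ can achieve over a whole training run, in the small-step limit of the prompt-separable model with one logit per prompt. Alternating between $\gamma=1$ and any fixed $\gamma>1$ matches every time-varying schedule of nonnegative success-count estimators, up to a constant factor in the number of updates and an arbitrarily small loss of accuracy. This holds for every prompt set, horizon and rollout budget, and also when updates are charged for their variance. Both regimes are necessary. For expected updates, the best rule confined to an interval $\Gamma$ of exponents loses a factor of order $N^{\operatorname{dist}(1,\Gamma)/2}$ if $1\notin\Gamma$, and $\log N/\log\log N$ if $\max\Gamma=1$. No fixed nonnegative estimator improves on the latter rate. The one-step selection rule for pass@1 loses a factor of order $\sqrt N$.

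## 1 Introduction

In Reinforcement Learning with Verifiable Rewards (RLVR), a model that solves a prompt with probability $p$ is trained from $N$ sampled rollouts, of which $K$ are correct. MaxRL [2] rescales the update according to $K$ so as to approximate the maximum-likelihood weight $1/p$. Zheng's RL2ML [1] extends this to $p^{-\gamma}$. Relative to MaxRL, groups with few successes are attenuated in the subcritical regime $\gamma<1$ and amplified in the supercritical regime $\gamma>1$.

To choose $\gamma$ from a candidate interval $\Gamma$, [1] gives all candidates the same update length and compares their metric gain and variance. This comparison looks one update ahead. However, each update also changes the success probabilities on which all later updates depend. How much can a selection rule gain over a whole run, and is the supercritical regime ever needed?

This paper answers both questions in the model with one logit per prompt. A rule is measured by its *slowdown*: the worst-case factor by which it needs more updates than the best schedule of nonnegative $K$-only estimators. For expected updates, the smallest slowdown achievable within $\Gamma=[\gamma_-,\gamma_+]$ is as follows.

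| Candidate interval | Order of the best slowdown | Attained by |
|---|---|---|
| $\gamma_+<1$ | $N^{(1-\gamma_+)/2}$ | constant $\gamma_+$ |
| $\gamma_+=1$ | $\log N/\log\log N$ | MaxRL |
| $\gamma_-\le1<\gamma_+$ | $1$ | alternating $1$ and $\gamma_+$ |
| $\gamma_->1$ | $N^{(\gamma_--1)/2}$ | constant $\gamma_-$ |

The rules in the last column never look at the data. The lower bounds already hold for pass@1, even against rules that know the prompt set and the horizon.

The mechanism is a finite-rollout effect. Moving $n$ logits by one unit costs length $\sqrt n$ if they move together, and $n$ if they move one after another. Prompts with $p\ll1/N$ seldom produce a success, so they become learnable at different times. MaxRL may carry each of them through about $\log N$ logit units before the next arrives. A supercritical objective lets them accumulate, but it also spends updates on new arrivals when easier prompts could be finished cheaply.

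There are three contributions. First, we solve exactly the control problem of raising the rare prompts to success probability of order $1/N$, which gives a lower bound for every schedule. Second, we show that alternation matches this bound on every prompt set. Third, we prove the rates in the table and show that MaxRL is order-optimal among all fixed nonnegative estimators.

Section 2 defines calibrated runs and slowdown. Section 3 analyzes the alternating schedule, and Section 4 treats restricted selection rules. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions

Fix a rollout budget $N\ge3$. There are $n$ prompts. Prompt $x$ has its own logit $\theta_x$ and success probability $p_x=\sigma(\theta_x)=1/(1+e^{-\theta_x})$. A rollout with reward $r\in\{0,1\}$ has score $r-p_x$. This is the prompt-separable model of [1] with sensitivity $\ell_x=p_x^2(1-p_x)^2$.

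A *table* is a nonzero vector $\alpha=(\alpha_1,\dots,\alpha_N)$ of nonnegative group-level update scales, with $\alpha_0:=0$. Its $K$-only estimator is $\alpha_K(1-p)$, where $K\sim\mathrm{Binom}(N,p)$. Fix a noise level $\lambda\in[0,1]$. For $p=\sigma(\theta)$, define the expected update and its size by

$$
v_\alpha(\theta):=(1-p)\,\mathbb E\alpha_K,\qquad
m_\alpha(\theta)^2:=(1-p)^2\big[(\mathbb E\alpha_K)^2+\lambda\operatorname{Var}\alpha_K\big].
$$

The RL2ML table of [1], rescaled so that $\alpha_1=1$, is

$$
\alpha_K^{(\gamma)}=\frac{\Gamma(1+\gamma)\Gamma(K+1)}{\Gamma(K+\gamma)}=\prod_{j=1}^{K-1}\frac{j+1}{j+\gamma}. \tag{1}
$$

We write $v_\gamma$ and $m_\gamma$ for this table. Ordinary RL is $\gamma=0$ and MaxRL is $\gamma=1$. The limit $\alpha^{(\infty)}=(1,0,\dots,0)$ gives the pass@$N$ gradient $v_\infty=Np(1-p)^N$.

### 2.2 Calibrated Training Runs

A *schedule* is a piecewise continuous map $s\mapsto\alpha(s)$ into the set of tables. Its *run* solves

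$$
\frac{d\theta_x}{ds}=\frac{v_{\alpha(s)}(\theta_x)}{\big(\sum_y m_{\alpha(s)}(\theta_y)^2\big)^{1/2}}. \tag{2}
$$

For $\lambda=0$, this is the limit $c\to0$ of the updates of length $c$ in [1, Section 4.1]. The *length* $s$ is $c$ times the number of updates. In general, the squared denominator is $B+\lambda R$ in the notation of [1]. For $\lambda=1/G$, this is the mean squared norm of the estimator averaged over $G$ groups per prompt.

Rescaling a table does not change (2). All logits increase. Since they solve the same scalar differential equation, their order and their ties are preserved.

At $\lambda=0$, tables also cover rules such as RLOO and GRPO, which give advantages $A_K^+\ge0\ge A_K^-$ to successes and failures. Conditioning on the other $N-1$ rollouts shows that such a rule has the expected update of $\alpha_K=\frac KN(A_K^+-A_{K-1}^-)$; see also [3].

### 2.3 Slowdown of a Selection Rule

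Let $P_k(\theta):=\frac1n\sum_x\big(1-(1-p_x)^k\big)$ be the average pass@$k$. A *rule* $\mathcal A$ chooses a schedule. It may use $N$, the initial state $\theta(0)$, the horizon $S$ and the metric index $k$.

**Definition 2.1 (Slowdown).** The slowdown $\rho_\varepsilon(\mathcal A)$ is the infimum of the numbers $\rho$ such that

$$
P_k\big(\theta^{\mathcal A}(\rho S)\big)\ge P_k\big(\theta^\pi(S)\big)-\varepsilon
$$

for every $n$, every $\theta(0)$, every $S>0$, every $k\le N$ and every schedule $\pi$. For an interval $\Gamma$, let $\rho_\varepsilon(\Gamma)$ be the infimum over rules that use only RL2ML tables with exponents in $\Gamma$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the tolerances $\varepsilon,\delta$ and on the fixed exponents under discussion. These constants never depend on $N$, $n$, $\lambda$, $\theta(0)$, $S$ or $\pi$.

## 3 Whole-Run Optimality of Alternation

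### 3.1 The Cost of Rare Prompts

Fix $\delta\in(0,1/2)$, and define logits $a<b$ by $\sigma(a)=\delta/N$ and $\sigma(b)=1-\delta$. A prompt is *rare* while its logit is below $a$. For $\theta\le a$, measure its distance from $a$ by

$$
u(\theta):=\int_\theta^a\frac{dz}{v_\infty(z)}.
$$

Under a table $\alpha$, this distance decreases at a rate proportional to

$$
\varphi_\alpha(\theta):=\frac{v_\alpha(\theta)}{v_\infty(\theta)}=\frac1N\sum_{K=1}^N\binom NK\alpha_Ke^{(K-1)\theta}. \tag{3}
$$

This function is nondecreasing. The rare prompts therefore form a queue in which no table can close a gap. For a positive, nonincreasing $C^1$ function $\kappa$ on $[0,\infty)$ and a finite family $\mathbf u=(u_y)$ of nonnegative numbers, define

$$
Q(\mathbf u):=\int_0^\infty\Big(\sum_{y:\,u_y>t}\kappa(u_y-t)\Big)^{1/2}dt .
$$

**Proposition 3.1 (Exact cost of emptying the queue).** *Let $u_y(s)\ge0$ be nonincreasing and piecewise $C^1$, with $u_y(S)=0$. Suppose that the positive coordinates keep their order and ties, and that the rates $r_y=-u_y'$ satisfy $r_y\ge r_z$ whenever $0<u_y\le u_z$. Then*

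$$
\int_0^S\Big(\sum_{y:\,u_y>0}r_y^2\,\kappa(u_y)\Big)^{1/2}ds\ \ge\ Q(\mathbf u(0)), \tag{4}
$$

*with equality if the positive coordinates always share one rate. Moreover, $Q$ is nondecreasing in each gap between consecutive points of $\{0\}\cup\{u_y\}$, and $Q(C\mathbf u)\le CQ(\mathbf u)$ for $C\ge1$.*

See Appendix A.2 for the proof. The choice $\kappa(u(\theta))=v_\infty(\theta)^2$ has a direct interpretation. Among all schedules, the constant pass@$N$ table exactly minimizes the Euclidean length of the path that takes $(\min\{\theta_y,a\})_y$ to $(a,\dots,a)$.

### 3.2 A Lower Bound for Every Schedule

From now on, take

$$
\kappa(u):=\frac1{(1+u)^2}+\frac\lambda{1+u},\qquad \omega(\theta):=\Big(1+\frac\lambda{Np}\Big)^{1/2}.
$$

Let $Y_x:=\{y:\theta_x(0)\le\theta_y(0)<a\}$ be the set of initially rare prompts that are at least as easy as $x$. Put $Q_x:=Q\big((u(\theta_y(0)))_{y\in Y_x}\big)$. A *target* for $x$ is a level $\zeta$ with $\max\{a,\theta_x(0)\}\le\zeta\le b$. Its *cost* is

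$$
\Lambda_x(\zeta):=Q_x+\sqrt n\,\Big(1+\int_{\theta_x(0)}^\zeta\omega\Big).
$$

This quantity involves no schedule.

**Proposition 3.2 (Every schedule pays the cost).** *For every schedule $\pi$ and every $S>0$, all but at most $\delta n$ prompts $x$ satisfy one of the following:*

1. *$p_x(0)\ge(1-\delta)p_x^\pi(S)-\delta/N$.*
2. *$\zeta_x:=\min\{\theta^\pi_x(S),b\}$ is a target for $x$, and $\Lambda_x(\zeta_x)\lesssim S$.*

See Appendix A.3 for the proof.

### 3.3 The Alternating Schedule

Fix $\gamma>1$, for example $\gamma=2$. The *alternating schedule* uses MaxRL for $s\in[2j,2j+1)$ and exponent $\gamma$ for $s\in[2j+1,2j+2)$, where $j=0,1,\dots$.

**Theorem 3.3 (Alternation matches every schedule).** *There is a constant $C=C(\gamma,\delta)$ such that the following holds for all $N$, $n$, $\theta(0)$ and $\lambda\in[0,1]$. The alternating schedule brings each prompt $x$ to each target $\zeta$ within length $C\Lambda_x(\zeta)$. For every schedule $\pi$ and every $S>0$,*

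$$
p_x^{\mathrm{alt}}(CS)\ \ge\ (1-\delta)\,p_x^\pi(S)-\frac\delta N \tag{5}
$$

*for all but at most $\delta n$ prompts. In particular, $\rho_{3\delta}(\mathrm{alt})\le C$.*

See Appendix A.4 for the proof. The supercritical blocks empty the queue, and the MaxRL blocks finish the prompts that have left it. The main difficulty is that a supercritical block also moves prompts that are no longer rare. A vector-valued maximal inequality bounds this extra length by the cost $\Lambda_x$.

The constant is uniform in $\lambda$. Thus charging supercritical updates for their variance does not affect the conclusion.

## 4 Limits of Restricted Selection Rules

In this section $\lambda=0$, the tolerance $\varepsilon\in(0,1/10]$ is fixed, and $N$ is sufficiently large.

### 4.1 Dependence on the Candidate Interval

**Theorem 4.1 (Optimal slowdown on an interval).** *For fixed $\Gamma=[\gamma_-,\gamma_+]\subset[0,\infty)$,*

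$$
\rho_\varepsilon(\Gamma)\asymp
\begin{cases}
N^{(1-\gamma_+)/2}, & \gamma_+<1,\\
\log N/\log\log N, & \gamma_+=1,\\
1, & \gamma_-\le1<\gamma_+,\\
N^{(\gamma_--1)/2}, & \gamma_->1.
\end{cases} \tag{6}
$$

*The third rate is attained by alternation, and the others by the constant exponent in $\Gamma$ closest to $1$. The lower bounds hold for pass@1 alone.*

See Appendices A.5 and A.6 for the proof. Taking $\Gamma=\{\gamma\}$ shows that a fixed exponent $\gamma\ne1$ has slowdown of order $N^{|\gamma-1|/2}$, symmetrically about the MaxRL boundary. Varying $\gamma$ improves the worst-case order over the best fixed exponent exactly when $\Gamma$ contains both $1$ and a supercritical value.

### 4.2 Fixed Objectives and One-Step Selection

One might try to replace alternation by a fixed mixture of the two objectives, or by a table outside the RL2ML family. Neither works.

**Theorem 4.2 (MaxRL is an order-optimal fixed objective).** *For every table $\alpha$, the rule that always uses $\alpha$ has slowdown at least $c_0\log N/\log\log N$, where $c_0>0$ is an absolute constant. This holds for pass@1 alone.*

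**Corollary 4.3 (Slowdown of one-step selection).** *Let $0\in\Gamma$. The rule that continually maximizes the calibrated pass@1 gain $U(\gamma)$ of [1] over $\Gamma$, without a variance penalty, has slowdown of order $\sqrt N$.*

See Appendix A.7 for both proofs.

## 5 Related Work

**Finite-rollout objectives.** Davis and Recht [3] identify the objectives induced by success-count advantages. MaxRL is due to Tajwar et al. [2]. The tables (1), the boundary at $\gamma=1$, the fixed-length comparison and the variance proxy are due to Zheng [1], whose selection analysis concerns one update. Heckel et al. [4] derive weights that minimize the time needed to raise a success probability from a given level to a target. Lin and Ie [5] bound the time needed to escape from a small success probability under power weights. The costs studied here arise from many prompts sharing one update length. With a single prompt and $\lambda=0$, all tables give the same run.

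**Allocation across prompts and scheduled weights.** The closest viewpoint is Osband's. In [6] he studies normalized steps on independent contexts, and observes that the policy gradient is greedily optimal for accuracy but self-reinforcing. In [7] he proposes a horizon-dependent loss between policy gradient and cross-entropy. Decugis et al. [8] find empirically that an adaptive advantage outperforms static ones. The tendency of reinforcement learning to learn tasks one after another was analyzed by Schaul et al. [9]. To our knowledge, earlier work gives neither a guarantee against all finite-rollout schedules nor sharp rates in $N$.

**Path length and competitive analysis.** Gupta et al. [10] show that gradient flow on a separable quasiconvex objective in dimension $n$ can travel of order $\sqrt n$ times the direct distance, and no more. Our lower bounds use the same principle, that coordinates moving at different times add their lengths. Definition 2.1 is a form of resource augmentation [11]. The maximal inequality is due to Fefferman and Stein [12], and its use to move functions to neighboring intervals is a standard device in harmonic analysis.

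## 6 Conclusion

Over a whole calibrated run, the boundary $\gamma=1$ has two roles. It gives the best fixed objective up to a constant, and a schedule of exponents must cross it to improve on that worst-case order. Once both $\gamma=1$ and a supercritical exponent are available, knowing the prompts, the horizon or the metric pass@$k$ with $k\le N$ saves at most a constant factor at any fixed tolerance.

These conclusions concern the small-step limit with independent logits and nonnegative tables. The lower bound for arbitrary schedules uses the fact that all prompts share one link function. Unequal sensitivities and shared parameters remain open, as do sharp analogues of Section 4 for $\lambda>0$. The constants are not optimized, so the $\log N/\log\log N$ separation does not predict the size of a gain at a particular rollout budget.

# Appendix

## A Proofs and Derivations

We often reparametrize a run by the *clock* $t$ defined by $ds=(\sum_ym_y^2)^{1/2}dt$. Here $m_y$ and $v_y$ denote the values at $\theta_y$ for the current table. Then $d\theta_y/dt=v_y$, and a rare prompt satisfies $du_y/dt=-\varphi_\alpha(\theta_y)$, where $u_y:=u(\theta_y)$. RL2ML tables are always scaled as in (1), so $v_\gamma$ is nonincreasing in $\gamma$.

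### A.1 Estimates for the Update Profiles

**Lemma A.1.** *Every table satisfies $m_\alpha\ge v_\alpha\omega/\sqrt2$. For fixed $\gamma\ge0$,*

$$
v_\gamma\asymp(1-p)Np\,(1+Np)^{-\gamma},\qquad m_\gamma\asymp v_\gamma\omega. \tag{7}
$$

*For $\theta\le a$,*

$$
v_\infty\asymp Np\asymp\frac1{1+u},\qquad v_\infty^2\omega^2\asymp\kappa(u),\qquad
1\le\varphi_\gamma\le2,\qquad \Big|\frac{d\varphi_\gamma}{du}\Big|\lesssim\frac1{(1+u)^2}. \tag{8}
$$

**Proof.** We have

$$
m_\alpha^2/v_\alpha^2=1-\lambda+\lambda\,\mathbb E\alpha_K^2/(\mathbb E\alpha_K)^2.
$$

By Cauchy–Schwarz, the last ratio is at least $1/\mathbb P(K\ge1)\ge\max\{1,1/(Np)\}$. Hence $m_\alpha^2/v_\alpha^2\ge\max\{1,\lambda/(Np)\}\ge\omega^2/2$.

Let $X=1+\mathrm{Binom}(N-1,p)$. For a positive integer $j$, factorial moments give $\mathbb EX^j\le C_j(1+Np)^j$. Also $\mathbb EX^{-j}\le1$, and

$$
\mathbb EX^{-j}\le j!\,\mathbb E\frac1{X(X+1)\cdots(X+j-1)}\le\frac{j!}{(Np)^j}.
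$$

Jensen's inequality now gives $\mathbb EX^q\le C_q(1+Np)^q$ for every real $q$. The inequality $\mathbb EX^q\,\mathbb EX^{-q}\ge1$ gives the matching lower bound. Since $\alpha_K^{(\gamma)}\asymp K^{1-\gamma}$ and $\mathbb E[K^q;K\ge1]=Np\,\mathbb EX^{q-1}$,

$$
\mathbb E\alpha_K^{(\gamma)}\asymp Np(1+Np)^{-\gamma},\qquad \mathbb E(\alpha_K^{(\gamma)})^2\asymp Np(1+Np)^{1-2\gamma}.
$$

This proves (7).

For $\theta\le a$, we have $(1-p)^N\ge1/2$. Thus $v_\infty\asymp Np$, and integration gives $u\asymp 1/(Np)-1/\delta$. The first two claims in (8) follow. The coefficients in (3) for exponent $\gamma$ are at most those for exponent $0$, and the constant term is $1$. Therefore

$$
1\le\varphi_\gamma\le\varphi_0=(1-p)^{1-N}\le2,\qquad 0\le\varphi_\gamma'\le\varphi_0'\le2Np .
$$

Finally, $|d\varphi_\gamma/du|=\varphi_\gamma'v_\infty$. ∎

### A.2 Proof of Proposition 3.1

**Restatement of Proposition 3.1.** If coordinates closer to zero move at least as fast, then (4) holds, with equality for a common rate. The function $Q$ is monotone in the gaps, and $Q(C\mathbf u)\le CQ(\mathbf u)$ for $C\ge1$.

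**Proof.** List the distinct positive values as $u_1<\dots<u_j$, with multiplicities $n_i$, and set $u_0=0$. For $t\le u_i$, define

$$
F_i(t):=\Big(\sum_{l\ge i}n_l\,\kappa(u_l-t)\Big)^{1/2},\qquad\text{so that}\qquad Q=\sum_{l=1}^j\int_{u_{l-1}}^{u_l}F_l(t)\,dt .
$$

Each $F_i$ is nondecreasing. Let $D_i$ be the derivative of $Q$ when $u_i,\dots,u_j$ all increase at unit rate. The terms with $l>i$ do not change, and the term with $l=i$ has derivative $F_i(u_{i-1})$. For $l<i$, the integrand has derivative $-F_iF_i'/F_l\ge-F_i'$. Therefore

$$
D_i\ge F_i(u_{i-1})-\int_0^{u_{i-1}}F_i'(t)\,dt=F_i(0)=:f_i,
$$

with equality for $i=1$. In particular, $Q$ is nondecreasing in each gap.

Along the path, $r_1\ge\dots\ge r_j\ge0$. Using $f_i\ge f_i^2/f_1$, summation by parts and Cauchy–Schwarz,

$$
\begin{aligned}
-\frac{dQ}{ds}&=r_1D_1-\sum_{i\ge2}(r_{i-1}-r_i)D_i
\le\frac1{f_1}\Big(r_1f_1^2-\sum_{i\ge2}(r_{i-1}-r_i)f_i^2\Big)\\
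&=\frac1{f_1}\sum_ir_in_i\kappa(u_i)\le\Big(\sum_ir_i^2n_i\kappa(u_i)\Big)^{1/2}.
\end{aligned}
$$

Both inequalities are equalities when the rates agree. The function $Q$ is continuous at the finitely many times when a coordinate reaches zero, and it ends at zero. Integration gives (4).

Finally, substituting $t\mapsto Ct$ and using $\kappa(Cr)\le\kappa(r)$ gives $Q(C\mathbf u)\le CQ(\mathbf u)$. ∎

### A.3 Proof of Proposition 3.2

**Restatement of Proposition 3.2.** For all but $\delta n$ prompts, either $p_x(0)\ge(1-\delta)p_x^\pi(S)-\delta/N$, or $\zeta_x$ is a target with $\Lambda_x(\zeta_x)\lesssim S$.

**Proof.** By (2) and Lemma A.1,

$$
\sum_y\Big(\omega(\theta_y)\frac{d\theta_y}{ds}\Big)^2\le2. \tag{9}
$$

Put $\Delta_y:=\int_{\theta_y(0)}^{\theta_y^\pi(S)}\omega$. Minkowski's inequality gives $\sum_y\Delta_y^2\le2S^2$. Hence all but at most $\delta n$ prompts satisfy $\sqrt n\,\Delta_x\le S\sqrt{2/\delta}$.

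Take such a prompt, and suppose that the first alternative fails. Then $p_x^\pi(S)>\delta/N$ and $p_x(0)<1-\delta$, so $\zeta_x$ is a target. Moreover,

$$
\Delta_x\ge\theta_x^\pi(S)-\theta_x(0)\ge\log\frac{p_x^\pi(S)}{p_x(0)}\ge\delta.
$$

Thus $\sqrt n(1+\Delta_x)\lesssim S$.

It remains to bound $Q_x$. By order preservation, every $y\in Y_x$ reaches $a$ by length $S$. Set $u_y=0$ from then on. By (3), the rates $r_y=-du_y/ds$ are ordered as Proposition 3.1 requires. A rare prompt has $d\theta_y/ds=r_yv_\infty(\theta_y)$, so (8) and (9) give

$$
\sum_{y\in Y_x:\,u_y>0}r_y^2\kappa(u_y)\lesssim1.
$$

Proposition 3.1 yields $Q_x\lesssim S$. ∎

### A.4 Proof of Theorem 3.3

**Restatement of Theorem 3.3.** The alternating schedule reaches every target $\zeta$ for $x$ within length $\lesssim\Lambda_x(\zeta)$. It therefore satisfies (5) and has bounded slowdown.

**Proof.** Fix $x$ and $\zeta$. Let $T_y$ be the first clock time at which $\theta_y\ge a$, and put $T:=T_x$. The *first phase* is the clock interval $[0,T]$. The *second phase* lasts from $T$ until $x$ reaches $\zeta$.

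Steps 1–3 treat the first phase, and assume $T>0$. Steps 1 and 2 use only (7) and (8), so they also apply to a run with any constant exponent.

*Step 1: prompts that are still rare.* Since $1\le\varphi\le2$, for $t\le T_y$ we have

$$
T_y-t\le u_y(t)\le2(T_y-t). \tag{10}
$$

Let $y,z\in Y_x$ with $g:=u_z-u_y>0$. For $t<T_y$, (8) and (10) give $g'\lesssim g/(1+T_y-t)^2$. Grönwall's inequality yields

$$
T_z-T_y\le u_z(T_y)=g(T_y)\lesssim g(0).
$$

Also $T_y\le u_y(0)$. So every gap of $\{0\}\cup\{T_y\}_{y\in Y_x}$ is at most a constant times the corresponding initial gap in $u$. By the last part of Proposition 3.1,

$$
Q\big((T_y)_{y\in Y_x}\big)\lesssim Q_x. \tag{11}
$$

A rare prompt in $Y_x$ satisfies $m_y^2\lesssim\kappa(u_y)\le\kappa(T_y-t)$. A prompt harder than $x$ satisfies $m_y\lesssim\kappa(u_x)^{1/2}\lesssim\omega(\theta_x)\,d\theta_x/dt$. Consequently,

$$
\int_0^T\Big(\sum_{y:\,T_y>t}m_y^2\Big)^{1/2}dt\lesssim Q_x+\sqrt n\int_{\theta_x(0)}^a\omega\le\Lambda_x(\zeta). \tag{12}
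$$

*Step 2: comparison of past and future arrivals.* Let $Z:=\{y:T_y\le T\}$, and define

$$
W(t):=\Big(\sum_{y\in Z}\frac{\mathbb I\{0<t-T_y\le T\}}{(1+t-T_y)^2}\Big)^{1/2}.
$$

We claim that

$$
\int_{\mathbb R}W\lesssim\Lambda_x(\zeta). \tag{13}
$$

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb R$. The Fefferman–Stein inequality [12], in $L^2(\ell^4)$, states that for every sequence of measurable functions $f_y$,

$$
\int\Big(\sum_y(\mathcal Mf_y)^4\Big)^{1/2}\le C_{\mathrm{FS}}\int\Big(\sum_y|f_y|^4\Big)^{1/2},
$$

where $C_{\mathrm{FS}}$ is an absolute constant. For $y\in Z$, take

$$
f_y(t):=(1+T_y-t)^{-1/2}\,\mathbb I\{0<T_y-t\le T\}.
$$

For $0<r\le T$, averaging over $[T_y-r,T_y+r]$ gives $\mathcal Mf_y(T_y+r)\ge\frac12(1+r)^{-1/2}$. Hence

$$
\int W\le4C_{\mathrm{FS}}\int_{-T}^T\Big(\sum_{y\in Z}f_y^4\Big)^{1/2}\lesssim\sqrt n\log(1+T)+Q\big((T_y)_{y\in Y_x}\big).
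$$

The two terms come from $t<0$ and $t>0$, respectively. By (8) and (10),

$$
a-\theta_x(0)=\int_0^Tv_x\,dt\gtrsim\log(1+T).
$$

Together with (11) and $\omega\ge1$, this proves (13).

*Step 3: supercritical blocks in the first phase.* On $\theta\ge a$, (7) gives $m_\gamma\asymp v_\gamma\asymp\psi$, where $\psi:=(1-p)(Np)^{1-\gamma}$. On this range,

$$
\frac1\psi\ge\delta^{\gamma-1},\qquad \frac{d}{d\theta}\frac1\psi=\frac{p+(\gamma-1)(1-p)}\psi\gtrsim\frac1\psi.
$$

In both kinds of block, $d\theta_y/dt\ge v_\gamma(\theta_y)$. So after $T_y$, the quantity $1/\psi(\theta_y)$ grows at rate $\gtrsim1$, and

$$
m_\gamma(\theta_y(t))\lesssim\frac1{1+t-T_y}\qquad(t\ge T_y). \tag{14}
$$

By (12)–(14), the supercritical blocks in the first phase have total length $\lesssim\Lambda_x(\zeta)$.

*Step 4: MaxRL blocks in the second phase.* We have $m_1\le1$ everywhere. On $[a,b]$,

$$
v_1=(1-p)\big(1-(1-p)^N\big)\ge\delta(1-e^{-\delta}).
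$$

Thus $d\theta_x/ds\gtrsim1/\sqrt n$ during these blocks. Their total length is $\lesssim\sqrt n\,(\zeta-\theta_x(0))\le\Lambda_x(\zeta)$.

*Step 5: conclusion.* If blocks of one kind occupy length $X$ of an interval, then the interval has length at most $2X+1$. Since $\Lambda_x\ge1$, both phases have length $\lesssim\Lambda_x(\zeta)$.

Proposition 3.2 now gives (5), because success probabilities only increase and $\sigma(\zeta_x)\ge(1-\delta)p_x^\pi(S)$. The map $p\mapsto1-(1-p)^k$ is increasing, concave, $k$-Lipschitz and zero at zero. For $k\le N$, a prompt satisfying (5) therefore loses at most $2\delta$ in pass@$k$. The exceptional prompts lower the average by at most $\delta$. ∎

### A.5 Proof of Theorem 4.1: Upper Bounds

**Restatement of the upper bounds.** For $\lambda=0$, a constant exponent $\gamma$ has slowdown $\lesssim\rho_\gamma$, where $\rho_\gamma:=N^{|\gamma-1|/2}$ for $\gamma\ne1$ and $\rho_1:=\log N/\log\log N$. The remaining upper bound in (6) is Theorem 3.3.

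**Proof.** Take $\delta=\varepsilon/3$ and keep the notation of Appendix A.4. By the argument of Step 5, it suffices to reach every target within length $\lesssim\rho_\gamma\Lambda_x(\zeta)$. Define

$$
J:=\int_{\mathbb R}v_\gamma\,d\theta\asymp\int_0^N\frac{dr}{(1+r)^\gamma},\qquad
h:=\int_a^b\frac{d\theta}{v_\gamma}\asymp\int_\delta^{(1-\delta)N}r^{\gamma-2}\,dr .
$$

The pair $(J,h)$ has order $(N^{1-\gamma},1)$ for $\gamma<1$, order $(\log N,\log N)$ for $\gamma=1$, and order $(1,N^{\gamma-1})$ for $\gamma>1$.

Every prompt satisfies $\int v_y^2\,dt\le J$. By Cauchy–Schwarz, for any set $E$ of prompts and any clock interval $I$,

$$
\int_I\Big(\sum_{y\in E}v_y^2\Big)^{1/2}dt\le\sqrt{|I|\,|E|\,J}. \tag{15}
$$

The second phase lasts for clock time at most $h$. For $\gamma\ne1$, its length is therefore at most $\sqrt{nhJ}\lesssim\rho_\gamma\Lambda_x(\zeta)$. For $\gamma=1$, Step 4 applies. For $\gamma>1$, Step 3 bounds the first phase.

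It remains to treat the first phase for $\gamma\le1$ and $T>0$. Put $H:=h+1$. At each time $t\le T$, divide the prompts into three sets.

*Prompts with $t<T_y$.* Their contribution is bounded by (12).

*Prompts with $t>T_y+H$.* Prompt $y$ has reached $b$ by time $T_y+h$. On $\theta\ge b$, we have $v_\gamma\asymp N^{1-\gamma}e^{-\theta}$, so $N^{\gamma-1}e^{\theta_y}$ grows at rate $\gtrsim1$. Hence

$$
v_y\lesssim\frac1{t-T_y-h}=\frac1{1+(t-H)-T_y}.
$$

These prompts contribute $\lesssim\int W(t-H)\,dt\lesssim\Lambda_x(\zeta)$.

*Prompts with $0\le t-T_y\le H$.* Put $H':=\min\{H,T\}$. Let $Z_j$ consist of the $y\in Z$ with $T_y\in[jH',(j+1)H')$. These prompts belong to the third set only during $I_j:=[jH',(j+2)H']$. Minkowski's inequality gives

$$
\sqrt{|Z_j|}\,\log(1+H')\le\int_{I_j}W.
$$

Almost every time lies in at most two of the intervals $I_j$. Thus (13) implies

$$
\sum_j\sqrt{|Z_j|}\lesssim\frac{\Lambda_x(\zeta)}{\log(1+H')}. \tag{16}
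$$

If $\gamma=1$, then $v_y\le1$. Since $r/\log(1+r)$ is increasing, the third set contributes at most

$$
2H'\sum_j\sqrt{|Z_j|}\lesssim\frac H{\log(1+H)}\Lambda_x(\zeta)\asymp\rho_1\Lambda_x(\zeta).
$$

If $\gamma<1$, then $H\asymp1$. When $T\ge H$, (15) and (16) bound the contribution by $\sum_j\sqrt{2H|Z_j|J}\lesssim\rho_\gamma\Lambda_x(\zeta)$. When $T<H$, (15) bounds the entire first phase by $\sqrt{nHJ}\lesssim\rho_\gamma\Lambda_x(\zeta)$. ∎

### A.6 Proof of Theorem 4.1: Lower Bounds

**Restatement of the lower bounds.** For $\lambda=0$ and $\varepsilon\le1/10$, every rule with exponents in $\Gamma$ has at least the slowdown in (6), already for $k=1$.

**Proof.** Take $\delta=1/4$ and $L:=-a=\log(4N-1)$. Since $\lambda=0$, the length of a run is its Euclidean path length.

*Two comparison schedules.* Let $z\in[a,-1]$. As in Step 4, MaxRL raises all prompts that start at or above $z$ to $p\ge0.9$ within length

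$$
\lesssim\sqrt n\,|z|. \tag{17}
$$

Next suppose that all prompts start at or below $a$, with $u_y\le\bar u$. Use exponent $2$ until no prompt is rare, and then use MaxRL. We claim that all prompts reach $p\ge0.9$ within length

$$
\lesssim\min\big\{\sqrt{n\bar u},\ n\log(2+\bar u/n)\big\}+\sqrt n\,L. \tag{18}
$$

The last term comes from (17). The first stage takes clock time at most $\bar u$, so (15) bounds its length by a constant times $\sqrt{n\bar u}$.

For the other bound, (8), (10) and (14) give $v_y\lesssim1/(1+|t-T_y|)$ during the first stage. Put $r:=1+\bar u/n$. By the triangle inequality, the terms with $|t-T_y|\le r$ contribute $\lesssim n\log(1+r)$. By Cauchy–Schwarz, the remaining terms contribute $\lesssim\sqrt{\bar u\,n/r}\le n$. This proves (18).

*Prompts that cannot be brought together.* Let $\alpha^*$ be a reference table with $1\le\varphi_{\alpha^*}(a)\le2$. Define the increasing bijection of $\mathbb R$

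$$
\Psi(\theta):=\int_a^\theta\frac{dz}{v_{\alpha^*}(z)}.
$$

Say that a rule *dominates* $\alpha^*$ if, for every table $\alpha$ that it uses, $v_\alpha/v_{\alpha^*}$ is nondecreasing and at least $1$. Under such a rule, each $\Psi(\theta_y)$ grows at clock rate at least $1$, and the distances between these values never shrink.

By (3), $u(\theta)\le2|\Psi(\theta)|$ for $\theta\le a$. On $[a,a+1]$, we have $v_{\alpha^*}\ge v_\infty\ge\frac14(1-e/4)>\frac1{13}$. Hence $\Psi(a+1)\le13$.

**Lemma A.2.** *Let $\mathcal A$ dominate $\alpha^*$, and let $z\in[a,-1]$. The following bounds hold with absolute constants, already for pass@1.*

1. *With $\tau:=\Psi(0)-\Psi(z)$, we have $\rho_\varepsilon(\mathcal A)\gtrsim|z|/\min\{\sqrt\tau,\log(2+\tau)\}$.*
2. *If passing from $z$ to $0$ always takes clock time at least $t_0\ge13$ under $\mathcal A$, then $\rho_\varepsilon(\mathcal A)\gtrsim\sqrt{t_0}/|z|$.*

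To prove part 1, take $n$ even and place the prompts at $\Psi=-j\tau$ for $0\le j<n$. At most one prompt lies in $(z,0)$ at any time. When the $(n/2)$-th prompt reaches $0$, the length is therefore at least $n|z|/2$, while $P_1\le3/4<0.9-\varepsilon$.

On the other hand, we may take $\bar u=2n\tau$ in (18). For large $n$, the comparison schedule attains $P_1\ge0.9$ within length $\lesssim n\min\{\sqrt\tau,\log(2+\tau)\}$. Since $P_1$ increases along every run, the ratio of the two lengths bounds the slowdown from below.

To prove part 2, put $q:=\lfloor t_0/13\rfloor$. Place $q$ prompts at $\Psi=-13j$ for $0\le j<q$, and place $3q$ prompts at $z$. By clock time $t_0$, the first $q$ prompts have crossed $(a,a+1)$ during disjoint time intervals, so the length is at least $q$. All logits are still at most $0$, so $P_1\le1/2$.

By (17), MaxRL attains $P_1\ge0.675>1/2+\varepsilon$ within length $\lesssim\sqrt q\,|z|$. This proves the lemma.

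*The four cases.* For $\gamma\le\gamma_+$, the ratio $\alpha_K^{(\gamma)}/\alpha_K^{(\gamma_+)}$ is at least $1$ and nondecreasing in $K$, by (1). The function $v_\gamma/v_{\gamma_+}$ is the mean of this ratio under weights proportional to $\binom NK\alpha_K^{(\gamma_+)}e^{K\theta}$. Its derivative in $\theta$ is the covariance of the ratio with $K$, which is nonnegative. So every rule with exponents in $\Gamma$ dominates $\alpha^{(\gamma_+)}$. By (3), it also dominates $\alpha^{(\infty)}$.

- If $\gamma_+<1$, apply part 1 with $\alpha^*=\alpha^{(\gamma_+)}$ and $z=-1$. By (7), $\tau\asymp N^{\gamma_+-1}$.
- If $\gamma_+=1$, apply part 1 with $\alpha^*=\alpha^{(1)}$ and $z=a$. Here $\tau\asymp L$.
- If $\gamma_->1$, apply part 2 with $\alpha^*=\alpha^{(\infty)}$ and $z=-1$. Since $v_\gamma\le v_{\gamma_-}$, we may take $t_0\asymp N^{\gamma_--1}$.
- In the remaining case, take one prompt at logit $0$. It moves at unit speed under every table. The horizon $S=\log9$ gives $\rho_\varepsilon\ge\log4/\log9$. ∎

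### A.7 Proof of Theorem 4.2 and Corollary 4.3

**Restatement of Theorem 4.2.** Every fixed table has slowdown at least $c_0\log N/\log\log N$.

**Restatement of Corollary 4.3.** If $0\in\Gamma$, unpenalized one-step selection for pass@1 has slowdown of order $\sqrt N$.

**Proof.** Keep the notation of Appendix A.6. Rescale the fixed table so that $\varphi_\alpha(a)=1$, and take $\alpha^*=\alpha$ and $z=a$. The rule dominates $\alpha^*$, and passing from $a$ to $0$ takes clock time exactly $\tau=\Psi(0)$.

If $\tau\le L^4$, part 1 of Lemma A.2 gives slowdown $\gtrsim L/\log L$. If $\tau>L^4$, part 2 gives slowdown $\gtrsim\sqrt\tau/L\ge L$. This proves the theorem.

For the corollary, let

$$
w_x:=\sum_{j=0}^{N-1}\frac{(\gamma)_j}{j!}(1-p_x)^j
$$

be the RL2ML population weight, where $(\gamma)_j$ is the rising factorial. By Cauchy–Schwarz, the pass@1 criterion of [1] satisfies

$$
U(\gamma)=\frac{\sum_xw_x\ell_x}{\big(\sum_xw_x^2\ell_x\big)^{1/2}}\le\Big(\sum_x\ell_x\Big)^{1/2}=U(0).
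$$

This is the greedy optimality of the policy gradient noted in [6, Lemma 1]. For $\gamma>0$, the weight is strictly decreasing in $p_x$, so equality requires all $p_x$ to agree. In that case all tables give the same direction. The rule therefore generates the run of $\gamma=0$, and Theorem 4.1 with $\Gamma=\{0\}$ completes the proof. ∎
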